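\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Entropic Bregman Projections Can Be Accelerated\\ in Total Variation, but Not in Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the method of Bregman projections, which contains the Sinkhorn algorithm, can be accelerated. Suppose that $m$ convex subsets of the simplex are accessible only through Kullback--Leibler projections and have a common point at divergence $D$ from the initial iterate. We give a method whose output after $k$ projections is at expected mean $\ell_1$ distance $O(\sqrt m(\sqrt D+D)/k)$ from the sets. The classical guarantee is $O(\sqrt{D/k})$. Our bound is dimension-free, and for large $k$ no randomized method improves it by more than a constant factor. If the error is measured by the divergence itself, then no acceleration is possible and the classical rate $D/k$ is optimal. The same arguments give 1) a stochastic entropic proximal method with rate $O(\sqrt m\log d/k)$ for averages of $m$ Lipschitz convex functions in dimension $d$, 2) the tight lower bound $\Omega(\log d/k)$ for convex functions that are smooth relative to the entropy.
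\end{abstract}

\section{Introduction}
Many problems of optimal transport ask for a probability vector that lies in several convex sets. The basic example is the regularized problem of Cuturi~\cite{cuturi}. For a cost matrix $W\in\R^{N\times N}$, positive marginals $p,q$ and $X^0\propto\exp(-W/\gamma)$, it reads
\begin{align}
\min_{X}\ \KL(X\|X^0)\quad\text{s.t.}\quad X\1=p,\ X^\top\1=q, \label{eq:ot}
\end{align}
where $\KL(y\|x)\eqdef\sum_j(y_j\log\frac{y_j}{x_j}-y_j+x_j)$. Barycenters and multi-marginal, partial and capacity-constrained transport~\cite{benamou} lead to the general form
\begin{align}
\min_x\ \KL(x\|x^0)\quad\text{s.t.}\quad x\in C_1\cap\dots\cap C_m. \label{eq:pb}
\end{align}
Throughout, $\Delta\subset\R^d$ is the probability simplex and $x^0\in\Delta$ is positive. The sets $C_1,\dots,C_m\subset\Delta$ are closed and convex, each contains a positive vector, and their intersection is nonempty. We write $x^*$ for the solution of~\eqref{eq:pb} and $D>0$ for an upper bound on $\KL(x^*\|x^0)$. If $x^0$ is uniform, one can take $D=\log d$.

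The standard approach is to project onto one set at a time. Mishchenko~\cite{mishchenko} showed that for~\eqref{eq:ot} this is stochastic mirror descent. One of his motivations was that no acceleration in the sense of Nesterov was known for Bregman projections themselves. His equivalence needs linear constraints with coefficients in $\{0,1\}$, so it leaves the question open for general sets. He also asked whether proximal methods for sums of several functions give an advantage in this geometry.

We answer both questions. The answer to the first depends on how infeasibility is measured. Define
\begin{align*}
\err_1(x)\eqdef\frac1m\sum_{i=1}^m\min_{y\in C_i}\|y-x\|_1,\qquad
\err_{\rm KL}(x)\eqdef\frac1m\sum_{i=1}^m\min_{y\in C_i}\KL(y\|x).
\end{align*}
After $k$ projections, with $k$ large, the worst-case expected errors are as follows.
\begin{center}
\begin{tabular}{lll}
 & Classical guarantee & Optimal rate (Theorems~\ref{th:upper} and~\ref{th:lower})\\ \hline
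$\err_1$ & $O(\sqrt{D/k})$ & $\Theta(\sqrt m\,(\sqrt D+D)/k)$\\
$\err_{\rm KL}$ & $O(D/k)$ & $\Theta(D/k)$
\end{tabular}
\end{center}

\subsection{Mirror descent}
Let $\omega(x)\eqdef\sum_jx_j(\log x_j-1)$, whose Bregman divergence is $\KL$. A convex function $f$ is 1-smooth relative to $\omega$ if $\omega-f$ is convex. Mirror descent minimizes such functions at the rate $D/k$~\cite{bbt,lfn}. Faster rates hold under a triangle scaling condition~\cite{hrx}, but not for general kernels~\cite{dragomir}. For the entropy on the simplex, Aguirre and Ostrovskii~\cite{ao} recently proved the lower bound $\Omega(1/k)$ when $d=\Omega(k^2)$, which is within a factor $\log d$ of the upper bound. These lower bounds concern gradient queries. They do not cover projections, each of which solves a whole subproblem over one of the sets.

\subsection{Bregman projections}
All operations on vectors are coordinate-wise. For $w>0$, let
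\begin{align*}
\Pi_i(w)\eqdef\argmin_{y\in C_i}\KL(y\|w),\qquad
\prox_\psi(w)\eqdef\argmin_y\{\psi(y)+\KL(y\|w)\}.
\end{align*}
We call $\psi$ \emph{admissible} if it is proper, closed and convex, and $\dom\psi\subset\Delta$ contains a positive vector. The indicator function of $C_i$ is admissible, and its proximal operator is $\Pi_i$. The next fact is standard.

\begin{lemma}\label{lem:prox}
Let $\psi$ be admissible, $w>0$ and $y=\prox_\psi(w)$. Then $y>0$, and for all $z\in\dom\psi$,
\begin{align*}
\psi(y)-\psi(z)\le\ip{\log(y/w)}{z-y}=\KL(z\|w)-\KL(z\|y)-\KL(y\|w).
\end{align*}
\end{lemma}
\begin{proof}
The minimizer exists and is unique by compactness and strict convexity. Suppose it has a zero coordinate, and move it a fraction $\epsilon$ of the way to a positive point of $\dom\psi$. The objective changes by at most $c\epsilon\log\epsilon+O(\epsilon)$ with $c>0$, which is negative for small $\epsilon$. Hence $y>0$. The inequality is then the first-order optimality condition, and the identity follows by expanding the divergences.
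\end{proof}

Apply the lemma to $x^{t+1}=\Pi_{i_t}(x^t)$ with independent uniform indices $i_t$ and $z=x^*$. Telescoping gives $\sum_{t<k}\E\err_{\rm KL}(x^t)\le D$. A uniformly chosen iterate therefore has $\E\err_{\rm KL}\le D/k$ and, by Pinsker's inequality, $\E\err_1\le\sqrt{2D/k}$. These are the classical guarantees in the table. The argument goes back to~\cite{bregman,csiszar}; see~\cite{peyre} for recent sublinear rates of the unaccelerated method.

\subsection{Sinkhorn algorithm}
For~\eqref{eq:ot} we have $m=2$, and the two projections rescale the rows and the columns. The argument above gives the familiar $O(D/\varepsilon^2)$ steps to reach $\ell_1$ error $\varepsilon$~\cite{awr}. Several faster methods use the explicit linear constraints, for instance by accelerating the dual problem~\cite{dgk,chenxu,podlipnova}. The closest to our work is Sherman's area convexity~\cite{sherman,jst,jt}, which attains the rate $\log d/k$ in $\ell_1$. It is formulated for a given constraint matrix and processes all constraints in every iteration. Bregman ADMM~\cite{badmm} allows general entropic proximal steps, but it measures multipliers and residuals in the Euclidean norm, so passing to $\ell_1$ costs a power of $d$.

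For Euclidean proximal oracles, the optimal dependence on $m$ and $k$ is $\sqrt m/k$~\cite{ws}. We are not aware of an earlier dimension-free bound of this form for entropic projections.

\section{Our results}
We describe the method for admissible functions $\psi_1,\dots,\psi_m$ and a stepsize $\eta>0$. If $\psi_i$ is the indicator of $C_i$, then $\prox_{\eta\psi_i}=\Pi_i$ and $\eta$ plays no role. Besides the iterate $x^t$, the method keeps a residual $s_l^t\in\R^d$ for each function and a scale $u^t\in\R^d$. Put $\tau=1/5$, $u^0=x^0$ and $s_l^0=0$. At step $t$, draw $i=i_t$ uniformly from $\{1,\dots,m\}$, independently of the past, and set
\begin{equation}\label{eq:method}
\begin{aligned}
y^t&=\prox_{\eta\psi_i}\big(x^t\exp(-2\tau s_i^t/u^t)\big),\qquad \delta^t=\tau(y^t-x^t),\\
s_l^{t+1}&=s_l^t+\big(\1_{\{l=i\}}-\tfrac1m\big)\delta^t\qquad(l=1,\dots,m),\\
u^{t+1}&=\sqrt{(u^t)^2+u^t(y^t-x^t)+2\delta^t(s_i^t+\delta^t)},\\
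x^{t+1}&=y^tu^t/u^{t+1}.
\end{aligned}
\end{equation}
The vector $x^t$ need not sum to one. The output is $\bar x\eqdef\frac1k\sum_{t<k}y^t\in\Delta$.

Shifting the argument of a proximal step by a stored dual vector is familiar from ADMM and Point-SAGA~\cite{defazio}. Measuring that vector in a scale that depends on the primal point is Sherman's idea~\cite{sherman}. Our scale $u^t$ also absorbs the quadratic variation of the steps, in the spirit of the Burkholder method~\cite{frs}. This is what allows us to sample one set at a time.

For the analysis, let $y_l^t$ be the point that step $t$ would compute if $i_t$ were $l$, and define
\begin{align*}
\bar y_l\eqdef\frac1k\sum_{t<k}y_l^t\in\dom\psi_l,\qquad
\mathcal R\eqdef\Big(\frac1m\sum_{l=1}^m\|\bar y_l-\bar x\|_1^2\Big)^{1/2},\qquad
F\eqdef\frac1k\sum_{t<k}\psi_{i_t}(y^t).
\end{align*}

\begin{theorem}\label{th:upper}
Let $\psi=\frac1m\sum_l\psi_l$. For all $k\ge1$, $z\in\dom\psi$ and $\beta\in(0,\frac12]$,
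\begin{align}
\frac{\eta k}{2}\big(\E F-\psi(z)\big)+\frac{\beta k}{61\sqrt m}\,\E\mathcal R\le\KL(z\|x^0)+\beta^2. \label{eq:master}
\end{align}
In particular, if $\psi_i$ is the indicator of $C_i$, then after $k$ projections
\begin{align*}
\boxed{\ \E\err_1(\bar x)\le\E\mathcal R\le\frac{122\sqrt m\,(\sqrt D+D)}{k}.\ }
\end{align*}
\end{theorem}

We need two lemmas. The first holds for any positive vectors $y^t$, whatever sets they come from.

\begin{lemma}\label{lem:potential}
Let $Q^t=\sum_{t'<t}(\delta^{t'})^2$. The iteration~\eqref{eq:method} is well defined, $x^t,u^t>0$, $\sum_ls_l^t=0$, and coordinate-wise
\begin{align}
(u^t)^2&=u^tx^t+\sum_l(s_l^t)^2+\big(1+\tfrac1m\big)Q^t, \label{eq:invariant}\\
2(u^{t+1}-u^t)&\le y^t\log\frac{y^t}{x^t}+2\tau\,\frac{s_{i_t}^t}{u^t}\,(y^t-x^t). \label{eq:potential}
\end{align}
\end{lemma}
\begin{proof}
Fix a coordinate, drop the index $t$, and mark step $t+1$ by a plus. The update preserves $\sum_ls_l=0$, so
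\[
\sum_l(s_l^+)^2=\sum_ls_l^2+2\delta s_i+\big(1-\tfrac1m\big)\delta^2.
\]
Identity~\eqref{eq:invariant} holds at $t=0$. If it holds at step $t$, the expression under the root in~\eqref{eq:method} equals $uy+\sum_l(s_l^+)^2+(1+\frac1m)Q^+>0$. Since $u^+x^+=uy$, it holds at step $t+1$ too.

By~\eqref{eq:invariant}, $x\le u$ and $|s_i|\le u$. Put
\[
b=\Big(\frac12+\frac{\tau s_i}{u}\Big)(y-x),\qquad \kappa=y\log\frac yx-y+x\ge0.
\]
The first factor in $b$ lies in $[0.3,0.7]$, so $u+b>0$. Inequality~\eqref{eq:potential} says that $u^+\le u+b+\kappa/2$. As $(u^+)^2=u^2+2ub+2\tau^2(y-x)^2$, squaring turns this into
\[
0.08\,(y-x)^2\le u\kappa+(b+\kappa/2)^2.
\]
If $y\ge x$, the right-hand side is at least $b^2\ge0.09\,(y-x)^2$. If $y<x$, then $\kappa=\int_y^x\frac{\xi-y}{\xi}\,d\xi\ge\frac{(x-y)^2}{2x}$, and hence $u\kappa\ge\frac12(y-x)^2$.
\end{proof}

The second lemma is a form of the martingale inequalities of Davis~\cite{davis} and L\'epingle~\cite{lepingle}. We include a short proof. Here $|\cdot|$ is the Euclidean norm, and $\E_t$ is the expectation conditional on the steps before $t$.

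\begin{lemma}\label{lem:davis}
For an adapted sequence of integrable random vectors $\xi_0,\dots,\xi_{k-1}\in\R^m$,
\[
\E\Big|\sum_{t<k}(\xi_t-\E_t\xi_t)\Big|\le12\,\E\Big(\sum_{t<k}|\xi_t|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Z_t=\sum_{t'<t}(\xi_{t'}-\E_{t'}\xi_{t'})$, $q_t=\sum_{t'<t}|\xi_{t'}|^2$ and $V_t=(|Z_t|^2+q_t)^{1/2}$. Consider the vectors
\[
A=(Z_t,\sqrt{q_t},0),\qquad B=(\xi_t-\E_t\xi_t,0,|\xi_t|).
\]
Then $|A|=V_t$ and $|A+B|=V_{t+1}$, while $\E_t|A-B|\ge V_t$ by Jensen's inequality. The parallelogram law gives $|A+B|+|A-B|\le2(V_t^2+|B|^2)^{1/2}$. Therefore,
\[
\E_tV_{t+1}-V_t\le2\,\E_t\chi(|B|),\qquad\text{where }\chi(a)\eqdef\sqrt{V_t^2+a^2}-V_t.
\]
The function $\chi$ is convex and increasing on $\R_+$, and $\chi(ca)\le c^2\chi(a)$ for $c\ge1$. Since $|B|\le\sqrt2|\xi_t|+\E_t|\xi_t|$, convexity yields
\[
\E_t\chi(|B|)\le\E_t\chi\big((1+\sqrt2)|\xi_t|\big)\le6\,\E_t\chi(|\xi_t|).
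\]
Finally, $V_t\ge\sqrt{q_t}$ implies $\chi(|\xi_t|)\le\sqrt{q_{t+1}}-\sqrt{q_t}$. Summing over $t$ gives $\E|Z_k|\le\E V_k\le12\,\E\sqrt{q_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Telescoping.} Write $i=i_t$ and $\lambda_l^t=s_l^t/u^t$. Lemma~\ref{lem:prox}, inequality~\eqref{eq:potential} and the identity $y^t/x^t=u^{t+1}x^{t+1}/(u^tx^t)$ give
\begin{align*}
\eta\big(\psi_i(y^t)-\psi_i(z)\big)
&\le\ip{\log\frac{y^t}{x^t}+2\tau\lambda_i^t}{z-y^t}\\
&\le\ip{z}{\log\frac{u^{t+1}x^{t+1}}{u^tx^t}}-2\ip{\1}{u^{t+1}-u^t}+2\tau\ip{\lambda_i^t}{z-x^t}.
\end{align*}
The last term has conditional mean zero because $\sum_l\lambda_l^t=0$. With $\hat p=\sqrt{u^kx^k}$, summing over $t$ gives
\begin{align}
\frac{\eta k}2\big(\E F-\psi(z)\big)\le\E\Big[\ip{z}{\log(\hat p/x^0)}-\ip{\1}{u^k}+1\Big]. \label{eq:telescope}
\end{align}
Let $\rho=\big(\sum_l(s_l^k)^2+Q^k\big)^{1/2}\in\R^d$ and $\alpha=\sqrt{1-\beta^2}$. By~\eqref{eq:invariant}, $u^k\ge\sqrt{\hat p^2+\rho^2}\ge\alpha\hat p+\beta\rho$. Also, $z_j\log(\alpha\hat p_j/z_j)\le\alpha\hat p_j-z_j$, so
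\[
\ip{z}{\log(\hat p/x^0)}\le\KL(z\|x^0)+\alpha\|\hat p\|_1-1-\log\alpha.
\]
As $-\log\alpha\le\beta^2$ for $\beta\le\frac12$, inequality~\eqref{eq:telescope} implies
\begin{align}
\frac{\eta k}2\big(\E F-\psi(z)\big)+\beta\,\E\|\rho\|_1\le\KL(z\|x^0)+\beta^2. \label{eq:rho}
\end{align}

\emph{From $\rho$ to $\mathcal R$.} Fix a coordinate $j$. Let $\xi_t\in\R^m$ have the entry $\delta_j^t$ in position $i_t$ and zeros elsewhere. Then $\sum_{t<k}|\xi_t|^2=Q_j^k$, and entry $l$ of $\E_t\xi_t$ is $\frac\tau m(y_{l,j}^t-x_j^t)$. Put $Z_j=\sum_{t<k}(\xi_t-\E_t\xi_t)$. The update of $s_l$ gives
\[
s_{l,j}^k-(Z_j)_l=\frac\tau m\sum_{t<k}(y_{l,j}^t-y_j^t)=\frac{\tau k}{m}(\bar y_l-\bar x)_j.
\]
We apply Minkowski's inequality, Lemma~\ref{lem:davis} and the Cauchy--Schwarz inequality, in this order:
\begin{align*}
\E\mathcal R\le\frac{\sqrt m}{\tau k}\sum_j\E\big(|s_{\cdot,j}^k|+|Z_j|\big)
\le\frac{5\sqrt m}{k}\sum_j\E\Big(|s_{\cdot,j}^k|+12\sqrt{Q_j^k}\Big)
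\le\frac{5\sqrt{145}\sqrt m}{k}\,\E\|\rho\|_1.
\end{align*}
Since $5\sqrt{145}<61$, this and~\eqref{eq:rho} prove~\eqref{eq:master}.

For indicators we have $F=\psi(x^*)=0$ and $\bar y_l\in C_l$, so $\err_1(\bar x)\le\mathcal R$. It remains to take $z=x^*$ and
\begin{align}
\beta=\min\{\sqrt D,\tfrac12\},\qquad\text{for which}\qquad D/\beta+\beta\le2(\sqrt D+D). \label{eq:beta}
\end{align}
\end{proof}

We record three properties of the method for projections.
\begin{enumerate}
\item It has no parameter to tune and does not need to know $D$ or $k$.
\item An iteration costs one projection and $O(d)$ further operations, with $O(md)$ memory. See Algorithm~\ref{alg}.
\item No regularity of the intersection is assumed. It may be a single point on the boundary of $\Delta$, and dual solutions need not exist.
\end{enumerate}

\subsection{Lower bounds}
A \emph{method with $k$ projections} knows $d$, $m$, $D$ and $x^0$. It makes $k$ adaptive queries $(i,w)$ with $w>0$, receives $\Pi_i(w)$ exactly, and outputs any point $\hat x\in\Delta$. It may use randomness and unlimited computation. A \emph{first-order method} is defined in the same way, except that it receives $f(x)$ and $\nabla f(x)$ at positive points $x\in\Delta$.

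\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for all $m\ge2$, $k\ge1$ and $D>0$. In each part the dimension depends only on $(m,k,D)$, the point $x^0$ is uniform, and there is a solution $x^*$ with $\KL(x^*\|x^0)\le D$.
\begin{enumerate}
\item[(a)] If $k\ge m^2(D+1)\log(4m(D+1))$, then for every method with $k$ projections there are sets $C_1,\dots,C_m$ with $\E\err_1(\hat x)\ge c\sqrt m\,(\sqrt D+D)/k$.
\item[(b)] If $k\ge D$, then for every method with $k$ projections there are sets $C_1,\dots,C_m$ with $\E\err_{\rm KL}(\hat x)\ge cD/k$.
\item[(c)] If $k\ge D$, then for every first-order method with $k$ queries there is a convex function $f$, 1-smooth relative to $\omega$, with $\E f(\hat x)-\min_\Delta f\ge cD/k$.
\end{enumerate}
In (b) and (c), if $D\ge\log(2k)$, then $\log d=O(D)$.
\end{theorem}

With $D=\log(2k)$, parts (b) and (c) give $\Omega(\log d/k)$ in dimension $d=k^{O(1)}$. This rules out any rate of the form $(\log d)^{O(1)}/k^{1+\varepsilon}$. It also closes the logarithmic gap in~\cite{ao}, at the price of a larger polynomial dimension.

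All three parts come from one construction, which turns a nonnegative martingale into a family of sets. The support functions of these sets are staggered maxima of the kind introduced by Nemirovski and Yudin~\cite{ny}. As in~\cite{ws}, randomness in high dimension hides the later pieces.

Let $\Omega$ be a finite set with the uniform probability and a filtration $(\mathcal G_t)$. Let $M_1,\dots,M_n$ be a martingale on $\Omega$ with mean $1$ and values in $[0,B]$. Fix $r\in(0,1)$ and a multiple $d$ of $|\Omega|$. Draw, independently,
\begin{itemize}
\item a map $\pi:\{1,\dots,d\}\to\Omega$, uniformly among those that take each value $d/|\Omega|$ times;
\item labels $\ell_1,\dots,\ell_{n-1}$, independent and uniform in $\{1,\dots,m\}$. Set $\ell_n=0$.
\end{itemize}
With $\mathbb B_1$ the unit $\ell_1$ ball of $\R^d$, define
\[
(v_t)_j=\frac{M_t(\pi(j))}{d},\qquad r_t=\frac{n+1-t}{n}\,r,\qquad
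K_i^t=\conv\bigcup_{s\le t,\ \ell_s\ne i}(v_s+r_s\mathbb B_1),\qquad C_i=\Delta\cap K_i^n.
\]
Every $C_i$ contains $v_n$ and all points of $\Delta$ close to it, so our standing assumptions hold. Moreover,
\begin{align}
\KL(v_n\|x^0)=\E_\Omega[M_n\log M_n],\qquad\Big\|\sum_t\nu_tv_t\Big\|_1=\E_\Omega\Big|\sum_t\nu_tM_t\Big|\quad(\nu\in\R^n). \label{eq:dictionary}
\end{align}
We allow a stronger oracle than projection. A \emph{general query} is a pair $(i,\phi)$ with $\phi$ continuous and strictly convex on $\Delta$, and the answer is the minimizer of $\phi$ over $C_i$.

\begin{lemma}\label{lem:hiding}
Let $n\ge18(k/m+1)$ and $d\ge16(k+m)n^3B^2/r^2$. For each $x\in\Delta$, let $\phi_x$ be a continuous convex function on $\Delta$. Let $\hat x$ be the output of a deterministic method with $k$ general queries. Then, with probability at least $3/4$, for every $i$ the minimum of $\phi_{\hat x}$ over $C_i$ is attained at a point of $K_i^{n-1}$.
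\end{lemma}
\begin{proof}
Append the $m$ queries $(i,\phi_{\hat x})$ to the method, and run it against the following simulated oracle. The oracle keeps a pointer $t$, initially $1$. On a query $(i,\phi)$, it increments $t$ as long as $\ell_t=i$. It then returns a minimizer of $\phi$ over $\Delta\cap K_i^t$, chosen by a fixed rule.

\emph{The pointer stays below $n$.} Condition on $\pi$ and $\ell_1,\dots,\ell_{t-1}$. An answer given at pointer $t$ depends on $\ell_t$ only through the fact that $\ell_t\neq i$. So, until the first match, the indices compared with $\ell_t$ follow a fixed sequence. Extend this sequence arbitrarily if the run ends or never reaches $t$. Let $I_t$ be the indicator that $\ell_t$ is not among its first $\lfloor m/2\rfloor$ terms. The conditional probability of $I_t=1$ is at least $1/2$.

If the pointer passes $t$ and $I_t=1$, then at least $\lfloor m/2\rfloor\ge m/3$ queries were answered at $t$. Hence reaching $n$ requires $\sum_{t<n}I_t\le3(k/m+1)\le(n-1)/4$. The sum stochastically dominates a binomial variable with parameters $n-1$ and $1/2$. By Hoeffding's inequality, the pointer reaches $n$ with probability at most $e^{-(n-1)/8}\le1/8$.

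\emph{The simulated answers are correct.} Let $y$ be the answer to $(i,\phi)$, given at pointer $t$. Extend $\phi$ by $+\infty$ outside $\Delta$. Since $\ell_t\ne i$, the interior of $K_i^t$ contains $v_t$ and meets the relative interior of $\Delta$. By the sum rule for subdifferentials, there is a vector $g$ with
\[
-g\in\partial\phi(y),\qquad\ip{g}{y}=\max_{y'\in K_i^t}\ip{g}{y'}.
\]
We choose $g$ by a fixed rule too.

Condition on all labels and, for every $j$, on the atom of $\mathcal G_t$ that contains $\pi(j)$. This determines whether a given query is answered at pointer $t$ and, if it is, the vector $g$. The values of $\pi$ are still uniformly permuted within the coordinates of each atom, independently across atoms. For a uniform permutation $\varsigma$ of $n'\ge2$ items,
\[
\operatorname{Var}\sum_ja_jb_{\varsigma(j)}=\frac1{n'-1}\sum_j(a_j-\bar a)^2\sum_j(b_j-\bar b)^2\le2n'\|a\|_\infty^2\|b\|_\infty^2.
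\]
Thus, for $s>t$, the variable $\ip{g}{v_s}$ has conditional mean $\ip{g}{v_t}$ and variance at most $2B^2\|g\|_\infty^2/d$. Apply Chebyshev's inequality and a union bound over $s$ and the $k+m$ queries. Outside an event of probability $2(k+m)n^3B^2/(r^2d)\le1/8$, every query satisfies $\ip{g}{v_s-v_t}\le\frac rn\|g\|_\infty$ for all $s>t$. In that case
\[
\ip{g}{v_s}+r_s\|g\|_\infty\le\ip{g}{v_t}+r_t\|g\|_\infty\le\ip{g}{y}\qquad(s>t).
\]
So $y$ maximizes $\ip{g}{\cdot}$ over $K_i^n$, and therefore minimizes $\phi$ over $C_i$.

Suppose that neither bad event occurs. The first $k$ queries have unique minimizers, so the simulated run has the same output $\hat x$ as the true one. The last $m$ answers are the required points.
\end{proof}

A randomized method is a mixture of deterministic ones. It is therefore enough to prove each part of Theorem~\ref{th:lower} for deterministic methods, in expectation over the random instance.

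\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
\emph{The martingale.} Put
\[
h=\lceil D/2\rceil,\qquad T=\lceil18(k/m+1)/h\rceil,\qquad n=hT,\qquad\sigma^2=\frac{D}{2n}.
\]
Then $\sigma^2T\le1$, and the assumption on $k$ gives $18m\log(4mh)\le T\le37k/(mh)$. Split $\{1,\dots,n\}$ into consecutive blocks $J_1,\dots,J_h$ of length $T$. With independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and $\zeta_1,\dots,\zeta_{h-1}$, let
\[
M_t=\prod_{s\le t}(1+\sigma\epsilon_s)\prod_{a'<a}(1+\zeta_{a'})\qquad(t\in J_a),
\]
and let $\mathcal G_t$ be generated by the signs in this formula. The factors are independent and have mean one, so $\E_\Omega[M_n\log M_n]\le n\sigma^2+(h-1)\log2\le D$.

\emph{A Khintchine-type inequality.} We claim that, with $c_0=1/(24e^3)$,
\begin{align}
\E_\Omega\Big|\sum_t\nu_tM_t\Big|\ge c_0\,\sigma\sum_{a=1}^h\Big(\sum_{t\in J_a}\nu_t^2\Big)^{1/2}\qquad(\nu\in\R^n). \label{eq:khintchine}
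\end{align}
Let $E_a$ be the event that $\zeta_1=\dots=\zeta_{a-1}=1$ and, if $a<h$, $\zeta_a=-1$. These events are disjoint, and $E_a$ has probability at least $2^{-a}$. For $s\in J_a$, put
\[
\gamma_s=\sum_{t\in J_a,\ t\ge s}\nu_t,\qquad R_s=\prod_{s'\in J_a,\ s'<s}(1+\sigma\epsilon_{s'}),\qquad X=\sum_{s\in J_a}\gamma_sR_s\epsilon_s.
\]
On $E_a$ the martingale vanishes after block $a$, so $\sum_t\nu_tM_t=A'+2^{a-1}A\sigma X$. Here $A'$ and $A\ge0$ depend only on the signs $\epsilon_s$ of earlier blocks, and $\E_\Omega A=1$. Since $X$ has mean zero, $\E_\Omega|b+X|\ge\frac12\E_\Omega|X|$ for every constant $b$. Hence $E_a$ contributes at least $\frac\sigma4\E_\Omega|X|$ to the left-hand side of~\eqref{eq:khintchine}.

If a uniform sign $\epsilon$ is independent of $(Y,Y')$, expanding the fourth power shows that $\|Y+\epsilon Y'\|_{L^4}^2\le\|Y\|_{L^4}^2+3\|Y'\|_{L^4}^2$. By induction, $\|R_s\|_{L^4}^2\le(1+3\sigma^2)^T\le e^3$ and $\|X\|_{L^4}^2\le3e^3|\gamma|^2$. Also $\|X\|_{L^2}\ge|\gamma|$. H\"older's inequality gives
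\[
\E_\Omega|X|\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2\ge|\gamma|/(3e^3).
\]
The numbers $\nu_t$ are consecutive differences of $\gamma$, so $(\sum_{t\in J_a}\nu_t^2)^{1/2}\le2|\gamma|$. This proves~\eqref{eq:khintchine}.

\emph{Separation of the sets.} Take $r=c_0\sigma/(4\sqrt{2mT})$, $\phi_x=\|\cdot-x\|_1$ and $d$ as in Lemma~\ref{lem:hiding}. By the Chernoff bound, every label occurs at most $2T/m$ times in every block, except with probability $mh\,e^{-T/(3m)}\le1/4$. With probability at least $1/2$, both this and the conclusion of Lemma~\ref{lem:hiding} hold. Assume that they do.

A point of $C_i$ nearest to $\hat x$ then lies within $r$ of some $z_i=\sum_t\alpha_t^iv_t$, where $\alpha^i$ is a probability vector supported on $\{t<n:\ell_t\ne i\}$. Let $\bar z$ and $\bar\alpha$ be the averages over $i$. Use~\eqref{eq:dictionary} and~\eqref{eq:khintchine} with $\nu=\alpha^i-\bar\alpha$, keep only the indices with $\ell_t=i$, and apply the Cauchy--Schwarz inequality in each block:
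\[
\|z_i-\bar z\|_1\ge c_0\sigma\sqrt{\frac m{2T}}\sum_{t:\ \ell_t=i}\bar\alpha_t.
\]
Averaging over $i$ and using $\sum_{t<n}\bar\alpha_t=1$, we obtain
\[
4r=\frac{c_0\sigma}{\sqrt{2mT}}\le\frac1m\sum_i\|z_i-\bar z\|_1\le\frac2m\sum_i\|z_i-\hat x\|_1\le2\big(\err_1(\hat x)+r\big).
\]
Thus
\[
\err_1(\hat x)\ge r=\frac{c_0\sqrt{D/h}}{8\sqrt m\,T}\ge\frac{c_0\sqrt{mDh}}{296\,k}.
\]
The claim follows because $\sqrt{Dh}\ge\max\{\sqrt D,D/\sqrt2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b) and (c)]
\emph{The martingale.} We use the construction with two sets. Put
\[
h=\lceil\max\{D,\log(2k)\}\rceil,\quad G=\lceil27k/h\rceil,\quad G'=\lceil10hG/D\rceil,\quad B=16^{h+1}G,\quad n=Gh+1.
\]
Since $h\le k$, we have $27k\le Gh\le28k$. It follows that $n\ge18(k/2+1)$, $\log B\le10h$ and $G\le G'\le281k/D$. A point of $\Omega$ is a pair $(a,U)\in\{1,\dots,G'\}\times\{1,\dots,B\}$, and we call $a$ its group. Let
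\[
L_t(a)=\begin{cases}1&\text{if }a>G\text{ or }t\le(a-1)h,\\ G\cdot16^{\min\{t-(a-1)h,\ h+1\}}&\text{otherwise,}\end{cases}
\qquad M_t=L_t(a)\,\1_{\{U\le B/L_t(a)\}}.
\]
This is a martingale for the filtration generated by $a,M_1,\dots,M_t$. Each group has mass $1/G'$ at all times, and the first $G$ groups take turns concentrating it. We have $\E_\Omega[M_n\log M_n]=\frac G{G'}\log B\le D$.

Take $r=1/(16G')$ and the smallest $d$ allowed in Lemma~\ref{lem:hiding}. If $D\ge\log(2k)$, then $\log d=O(D)$.

\emph{Separation of the sets.} For $t<n$, let $S_t$ be the set of coordinates $j$ such that $\pi(j)$ lies in group $\lceil t/h\rceil$ and satisfies $M_t>0=M_{t+1}$. Write $v(S)=\sum_{j\in S}v_j$. For every $s<n$,
\begin{align}
v_s(S_s)=15r,\qquad v_s\Big(\bigcup_{t\ne s}S_t\Big)\le2r. \label{eq:shells}
\end{align}
The equality holds because $L_{s+1}=16L_s$ in group $\lceil s/h\rceil$. For the inequality, note that $v_s$ vanishes on $S_t$ for $t<s$. The later sets of the same group lie in $\{M_{s+1}>0\}$, and so have total mass at most $r$. In each of the fewer than $G$ later groups, $M_s=1$ and the sets $S_t$ lie in $\{U\le B/(16G)\}$, which has mass $r/G$.

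Let $S$ be the union of the sets $S_t$ with $\ell_t=2$. The set $K_1^{n-1}$ is built from the $v_s$ with $\ell_s=2$, and $K_2^{n-1}$ from those with $\ell_s=1$. By~\eqref{eq:shells},
\[
y(S)\ge14r\quad\text{on }K_1^{n-1},\qquad y(S)\le3r\quad\text{on }K_2^{n-1}.
\]
Let $H(y,x)=\sum_j(\sqrt{y_j}-\sqrt{x_j})^2$ be the squared Hellinger distance. It is continuous and convex in $y$, and
\[
\KL(y\|x)\ge H(y,x)\ge\big(\sqrt{y(S)}-\sqrt{x(S)}\big)^2.
\]
Apply Lemma~\ref{lem:hiding} with $\phi_x=H(\cdot,x)$. After $k$ general queries, with probability at least $3/4$,
\begin{align}
\sum_{i=1}^2\min_{y\in C_i}H(y,\hat x)\ge\frac12\big(\sqrt{14}-\sqrt3\big)^2r\ge2r\ge\frac{D}{2248\,k}. \label{eq:hellinger}
\end{align}
For $m$ sets, take $\lceil m/2\rceil$ copies of $C_1$ and $\lfloor m/2\rfloor$ copies of $C_2$. Then $\err_{\rm KL}(\hat x)$ is at least a third of the sum in~\eqref{eq:hellinger}. This proves (b).

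\emph{Part (c).} Take the two sets built for $2k$ queries. For $x,y\geq0$ and $z=(x+y)/2$, let
\[
\Phi(x,y)=\KL(x\|z)+\KL(y\|z)=\omega(x)+\omega(y)-2\omega(z).
\]
Define $f_i(x)=\min_{y\in C_i}\Phi(x,y)$ and $f=\frac12(f_1+f_2)$. Each $f_i$ is convex because $\Phi$ is jointly convex. The function $\omega-f_i=\max_{y\in C_i}\{2\omega(\frac{\cdot+y}2)-\omega(y)\}$ is convex as well. Hence $f_i$ and $f$ are 1-smooth relative to $\omega$ and differentiable at positive points. Moreover, $\min_\Delta f=f(v_n)=0$.

For $x>0$ the function $\Phi(x,\cdot)$ is strictly convex. Its minimizer $y_i$ over $C_i$ determines $f_i(x)$ and $\nabla f_i(x)=\log\frac{2x}{x+y_i}$. A first-order query can thus be answered with two general queries. Finally, $\Phi(x,y)\ge H(x,z)+H(y,z)\ge\frac12H(y,x)$, so $f(\hat x)$ is at least a quarter of the sum in~\eqref{eq:hellinger}.
\end{proof}

\subsection{New methods}
Inequality~\eqref{eq:master} also applies when there is an objective. The first statement below shows that entropic proximal steps improve on the rate $L\sqrt{D/k}$ of stochastic mirror descent once $k$ exceeds a constant multiple of $m(D+1)$. The second shows that the method can be steered to the projection of the initial iterate, even when the sets are not affine.

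\begin{corollary}
\begin{enumerate}
\item[(i)] Let $\psi_1,\dots,\psi_m$ be convex and $L$-Lipschitz on $\Delta$ in the $\ell_1$ norm. Let their average $\psi$ have a minimizer $z$ with $\KL(z\|x^0)\le D$. With $\beta$ from~\eqref{eq:beta} and $\eta=2\beta/(61\sqrt mL)$,
\[
\E\psi(\bar x)-\psi(z)\le\frac{122\,L\sqrt m\,(\sqrt D+D)}{k}.
\]
\item[(ii)] In problem~\eqref{eq:pb}, let $D=\KL(x^*\|x^0)>0$ and $\theta\in(0,1]$. Let $\psi_i$ equal $\KL(\cdot\|x^0)$ on $C_i$ and $+\infty$ elsewhere, and take $\eta=4/(\theta k)$. Then each step uses one projection, and
\[
\E\,\KL(\bar x\|x^0)\le(1+\theta)D,\qquad\E\err_1(\bar x)\le\frac{488\sqrt m\,(\sqrt D+D)}{\theta k}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Conditioning on the past at each step and using convexity, we get
\[
\E F\ge\E\frac1m\sum_l\psi_l(\bar y_l)\ge\E\psi(\bar x)-L\,\E\mathcal R.
\]
Our choice of $\eta$ cancels the terms with $\mathcal R$ in~\eqref{eq:master}, and~\eqref{eq:beta} gives the bound.

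(ii) Here $\prox_{\eta\psi_i}(w)=\Pi_i\big((w\,(x^0)^\eta)^{1/(1+\eta)}\big)$, and $F\ge\KL(\bar x\|x^0)\ge0$ by convexity. With $z=x^*$ and $\beta$ from~\eqref{eq:beta}, inequality~\eqref{eq:master} gives
\[
\frac2\theta(\E F-D)+\frac{\beta k}{61\sqrt m}\,\E\mathcal R\le2D.
\]
Dropping $\mathcal R$ proves the first bound. Dropping $F$ and using~\eqref{eq:beta} proves the second.
\end{proof}

For unregularized transport, let $\psi_i$ be $\ip{W}{\cdot}$ plus the indicator of the $i$-th marginal constraint. Each proximal step is then a Sinkhorn normalization of $w\,e^{-\eta W}$. The rounding procedure of~\cite{awr} turns $X$ into a coupling at $\ell_1$ distance at most $2(\|X\1-p\|_1+\|X^\top\1-q\|_1)$ from $X$. For $X=\bar x$ this is at most $4\mathcal R$. The proof of (i) with $L=4\|W\|_\infty$ and uniform $x^0$ then gives expected error $\varepsilon$ in $O(N^2\|W\|_\infty\log N/\varepsilon)$ operations. In this special case the general method matches the bound of the specialized solver in~\cite{jt}.

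Some questions remain. Theorem~\ref{th:upper} improves on the classical guarantee from $k\approx m(D+1)$ on, but we prove its optimality only from about $m^2(D+1)$ on, up to a logarithm. Our hard sets are general polytopes, so Theorem~\ref{th:lower} does not restrict methods that exploit explicit marginal constraints. Finally, Lemma~\ref{lem:potential} is coordinate-wise, and we do not know whether it has an analogue for the von Neumann entropy.

\begin{thebibliography}{99}\small
\bibitem{ao} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
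\bibitem{benamou} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37, 2015.
\bibitem{bregman} L.~M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. \emph{USSR Comput. Math. Math. Phys.}, 7, 1967.
\bibitem{chenxu} L.~Chen and Z.~Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.
\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{davis} B.~Davis. On the integrability of the martingale square function. \emph{Israel J. Math.}, 8, 1970.
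\bibitem{defazio} A.~Defazio. A simple practical accelerated method for finite sums. \emph{NeurIPS}, 2016.
\bibitem{dragomir} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{dgk} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem{frs} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem{hrx} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045, 2018.
\bibitem{jst} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. \emph{NeurIPS}, 2019.
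\bibitem{jt} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
\bibitem{lepingle} D.~L\'epingle. Une in\'egalit\'e de martingales. \emph{S\'eminaire de Probabilit\'es XII}, 1978.
\bibitem{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{mishchenko} K.~Mishchenko. Sinkhorn algorithm as a special case of stochastic mirror descent. arXiv preprint, 2019.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{peyre} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
\bibitem{podlipnova} I.~Podlipnova, M.~Mashtaler, A.~Agafonov, Y.~Dorn, and A.~Gasnikov. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. arXiv:2609.32558, 2026.
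\bibitem{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem{badmm} H.~Wang and A.~Banerjee. Bregman alternating direction method of multipliers. \emph{NeurIPS}, 2014.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Material}
\section{Full formulation of the method}
Algorithm~\ref{alg} implements~\eqref{eq:method} without updating all $m$ residuals at each step. It stores uncentered sums $\tilde s_l$ and their mean $\bar s$, so that $s_l=\tilde s_l-\bar s$. For general admissible functions, replace $\Pi_i$ by $\prox_{\eta\psi_i}$.

\begin{algorithm}[h]
\caption{Accelerated Bregman projections.}
\label{alg}
\begin{algorithmic}[1]
\Require Positive $x^0\in\Delta$, projections $\Pi_1,\dots,\Pi_m$
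\State Initialize $x=u=x^0$, $\tilde s_1=\dots=\tilde s_m=\bar s=0$, $\bar x=0$, $\tau=1/5$
\For{$k=1,2,\ldots$}
\State Sample $i$ uniformly from $\{1,\dots,m\}$ and set $s=\tilde s_i-\bar s$
\State $y=\Pi_i\big(x\exp(-2\tau s/u)\big)$
\State $\delta=\tau(y-x)$
\State $u^+=\sqrt{u^2+u(y-x)+2\delta(s+\delta)}$
\State $x\leftarrow yu/u^+$,\quad $u\leftarrow u^+$
\State $\tilde s_i\leftarrow\tilde s_i+\delta$,\quad $\bar s\leftarrow\bar s+\delta/m$
\State $\bar x\leftarrow\bar x+(y-\bar x)/k$ \Comment{output after $k$ projections}
\EndFor
\end{algorithmic}
\end{algorithm}

\end{document}
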